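# Any-stepsize Gradient Descent beyond Separable Data: Extreme Points and the Core of a Convex Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

On linearly separable data, gradient descent (GD) minimizes many classification losses whatever its constant stepsize. Bao, Sakaue, and Takezawa proved this for a broad family of Fenchel–Young losses and asked which property of the loss is responsible. We answer this question for all convex Lipschitz objectives $L$ that are bounded below, without assuming smoothness, a margin, or a minimizer.

Every such objective determines a subspace $V$ and a coercive function on $V$, which we call its *core*. For every stepsize, GD solves the problem orthogonally to $V$ on average, and its remaining long-run behavior is that of GD on the core. Thus only the curvature of the core restricts the stepsize. Convergence for every stepsize, in a form that survives arbitrarily small weight decay, holds if and only if zero is an extreme point of $\operatorname{dom}L^*$. For Fenchel–Young losses this condition does not depend on the entropy. Finally, for the cross-entropy loss we prove the max-margin expansion $w_t=\hat w\ln t+O(\ln\ln t)$ for every dataset and every stepsize, including non-separable data and soft labels on which the loss does not converge.

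## 1 Introduction

Consider gradient descent with a constant stepsize $\eta>0$:

$$
w_{t+1}=w_t-\eta g_t,\qquad g_t\in\partial L(w_t). \tag{GD}
$$

For a convex $\beta$-smooth objective, the classical theory covers $\eta<2/\beta$. Neural networks are often trained outside this range, at the *edge of stability* [5].

The best understood model of this regime is linear classification of separable data. Wu et al. [23, 24] showed that logistic regression converges there for every stepsize. Bao et al. [2] found that the self-bounding property of the logistic loss is not needed, and extended the conclusion to Fenchel–Young losses. Their aim was to identify the structure that lets GD tolerate large steps.

These proofs all use a direction along which every example gains margin. Such a direction cannot be the full explanation. Consider

$$
L(x,z)=\sqrt{x^2+z^2}-z+\ln(1+e^{-x}).
$$

Its infimum is zero, but $L$ tends to zero along no ray. Nevertheless, $L$ tends to zero uniformly on balls of any fixed radius around $(s,s^3)$ as $s\to\infty$. We will see that GD therefore minimizes it with every stepsize.

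We give a condition that is both necessary and sufficient, and we describe what GD still achieves when the condition fails.

**Theorem 1 (Informal version of Theorems 4, 6, and 9).** *Let $L$ be convex, Lipschitz, and bounded below.*

1. *For every stepsize, GD on $L$ reduces in the long run to GD on a coercive function on a subspace $V$. Neither the function nor the subspace depends on the stepsize.*
2. *GD with vanishing weight decay minimizes $L$ on average for every stepsize if and only if $0$ is an extreme point of $\operatorname{dom}L^*$. In that case plain GD does so too.*
3. *For the cross-entropy loss, the max-margin implicit bias holds for every dataset, initialization, and stepsize.*

The main proof works in $V^\perp$, treating the motion in $V$ as an adversary. A duality argument supplies one comparator that works against all bounded motions in $V$ at once. Section 3.1 gives an outline.

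### 1.1 Related work

Recent work sharpens the transition time of large-stepsize logistic regression [6, 8, 22] and treats multiclass and exponential-tail losses [13, 20]. All of it assumes separability. On non-separable data, Meng et al. [12] exhibit stable cycles.

For small stepsizes, Soudry et al. [19] proved $w_t=\hat w\ln t+O(\ln\ln t)$ on separable data. Ji and Telgarsky [10] handled arbitrary binary data by splitting off a maximal separable subset, and Thrampoulidis [21] treated soft next-token labels. Wu et al. [24] allow every stepsize, for separable binary data under non-degeneracy assumptions. Theorem 9 removes the restrictions on the data and on the stepsize together.

Several ingredients have precedents.

- The core generalizes the decomposition of [10] and is closely related to the universal reduction of Dudík et al. [7]. Our contribution concerns its role in large-stepsize dynamics.
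- Comparing subgradient iterates with a ball inside a sublevel set goes back to Shor [17, Chapter 2]. The split comparator of [23] is a version of this idea. When $V=\{0\}$, our upper bound is this argument combined with Lemma 10.
- Using an earlier iterate as comparator is a device from last-iterate analysis [16].
- Lemma 13 is a form of the perceptron cycling theorem [3].
- Vanishing average gradients are studied in [1], and energy functions for two-cycles of gradient maps appear in [11].

### 1.2 Notation

Norms are Euclidean, $B(u,R)$ is a closed ball, and $s_+=\max\{s,0\}$. The conjugate of $L$ is $L^*(g)=\sup_w\{\langle g,w\rangle-L(w)\}$, and $\operatorname{dom}L^*$ is the set where it is finite. A *trajectory* is any sequence satisfying (GD). The worst long-run excess loss is

$$
\mathcal E_\eta(L)=\sup_{\text{trajectories}}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\bigl(L(w_t)-\inf L\bigr).
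$$

We define $\mathcal E_{\eta,\lambda}(L)$ in the same way for the update with weight decay, $w_{t+1}=w_t-\eta(g_t+\lambda w_t)$.

## 2 Preliminary on the core of a convex loss

We work under the following assumption, subtracting a constant from $L$ when necessary.

**Assumption 1.** The function $L:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz for some $G>0$, and $\inf L=0$. The infimum need not be attained.

The set $D=\operatorname{dom}L^*$ is bounded and convex. It contains $0$ and every subgradient of $L$. Let $\mathcal C=\bigcup_{s\ge0}sD$ be the convex cone it generates. No closure is taken.

**Definition 2.** Let $V=\mathcal C\cap(-\mathcal C)$, and let $P$ and $P^\perp$ be the orthogonal projections onto $V$ and $V^\perp$. The *core* of $L$ is

$$
\bar L(w)=\inf_{z\in V^\perp}L(w+z).
$$

The core is convex and $G$-Lipschitz, depends only on $Pw$, and satisfies $0\le\bar L\le L$. Moreover, $V=\{0\}$ exactly when $0$ is an extreme point of $D$. In that case $\bar L\equiv0$.

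We use two elementary facts. The first is

$$
c_1,\dots,c_m\in\mathcal C,\quad \sum_i c_i\in V\quad\Longrightarrow\quad c_1,\dots,c_m\in V. \tag{1}
$$

Indeed, $-c_i=\sum_{j\ne i}c_j-\sum_jc_j\in\mathcal C$. The second is that there are $c>0$ and $A\ge0$ with

$$
\bar L(w)\ge c\|Pw\|-A\qquad\text{for all }w. \tag{2}
$$

To see this, scale an orthonormal basis of $V$ so that its elements and their negatives lie in $D$. Then apply $L(w)\ge\langle g,w\rangle-L^*(g)$ to each of them.

**Separation margin.** For $u\in V^\perp$, set

$$
\omega_R(u)=\max_{w\in B(u,R)}\bigl(L(w)-\bar L(w)\bigr).
$$

Lemma 10 shows that $\inf_u\omega_R(u)=0$ for every $R$.

**Definition 3.** The objective $L$ has *separation margin* if for every $R$ there is $u\in V^\perp$ with $\omega_R(u)=0$.

This extends the notion for individual losses used in [2, 4]; see Corollary 8. Every objective is uniformly close to one with this property. For $\kappa>0$, put

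$$
L_\kappa=\max\{L-\kappa,\ \bar L\}. \tag{3}
$$

Then $|L_\kappa-L|\le\kappa$, so $L_\kappa$ has the same $D$ and $V$. Since $\bar L\le L_\kappa\le L$, it has the same core. By Lemma 10, it has separation margin.

## 3 Convergence of GD with any stepsize

We measure how far a step is from being a GD step on the core by

$$
\delta_t=\max_{\|\xi\|\le1}\bigl\{L(w_t)+\langle g_t,\xi\rangle-\bar L(w_t+\xi)\bigr\}.
$$

Restricting to $\xi\in V^\perp$ gives

$$
\delta_t\ge L(w_t)-\bar L(w_t)+\|P^\perp g_t\|\ge0. \tag{4}
$$

Also, $\delta_t=0$ exactly when $L(w_t)=\bar L(w_t)$ and $g_t\in\partial\bar L(w_t)$.

**Theorem 4 (Main result).** *Suppose Assumption 1 holds, and let $\eta>0$ be arbitrary.*

1. *Every trajectory satisfies $\frac1T\sum_{t<T}\delta_t\to0$.*
2. *We have $\mathcal E_\eta(L)\le\mathcal E_\eta(\bar L)$, with equality if $L$ has separation margin.*

A finite-time form of the first claim is given in (8) and (9). By (3), the second claim is the best possible bound in terms of the core, at every individual stepsize.

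The core attains its minimum by (2), so classical GD theory applies to it. This gives a stability threshold that ignores all curvature outside the core.

**Corollary 5.** *If $\bar L$ is $\bar\beta$-smooth and $\eta\bar\beta<2$, then $\frac1T\sum_{t<T}L(w_t)\to0$ along every trajectory. The objective $L$ itself need not be smooth.*

We next characterize the objectives for which no threshold exists.

**Theorem 6 (Characterization).** *Under Assumption 1, the following are equivalent.*

- **(a)** *Zero is an extreme point of $\operatorname{dom}L^*$.*
- **(b)** *For every $\varepsilon>0$, the set $\{L\le\varepsilon\}$ contains balls of every radius.*
- **(c)** *For some $\kappa>0$, every convex $\tilde L$ with $\sup|\tilde L-L|\le\kappa$ satisfies $\mathcal E_\eta(\tilde L)=0$ for all $\eta>0$.*
- **(d)** *For every $\eta>0$, we have $\mathcal E_{\eta,\lambda}(L)\to0$ as $\lambda\downarrow0$.*

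*If $L$ has separation margin, they are also equivalent to:*

- **(e)** *$\mathcal E_\eta(L)=0$ for all $\eta>0$.*

*If $D$ is closed and $L$ has a uniformly continuous gradient, they are also equivalent to:*

- **(f)** *For all $\eta,\varepsilon,\Delta>0$, there is $T$ such that every trajectory with $L(w_0)\le\Delta$ satisfies $\min_{t<T}\|\nabla L(w_t)\|<\varepsilon$.*

Condition (f) is the kind of guarantee that the descent lemma gives for small stepsizes. Its hypotheses hold for every strictly convex potential in Section 4.

### 3.1 Proof outline

Write $v_t=Pw_t$, $z_t=P^\perp w_t$, and $h_t=P^\perp g_t$. The sequence $z_t$ is online gradient descent on the functions $z\mapsto L(v_t+z)$. For $u\in V^\perp$, convexity gives

$$
L(w_t)\le L\Bigl(u+v_t+\frac\eta2h_t\Bigr)+\frac{\|z_t-u\|^2-\|z_{t+1}-u\|^2}{2\eta}.
$$

The usual error term of order $\eta$ has become a bounded displacement of the comparator. If $v_t$ stays bounded and $\omega_R(u)$ is small for a large $R$, the first term on the right is close to $\bar L(v_t)$.

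Lemma 10 provides such a point $u$. We do not assume that $v_t$ is bounded. Instead, Lemma 11 and (2) show that its empirical distribution has an exponential tail. These facts prove the first claim of Theorem 4. The second follows by passing to a stationary limit of $(v_t)$.

For the converse, suppose that $\pm g\in D$ with $g\ne0$. A max–min problem over line segments produces a two-cycle whose mean loss grows linearly with $\eta$ (Lemma 12).

## 4 Examples of loss functions

Let $\mathcal Y\subset\mathbb R^K$ be compact and convex, and let $\Omega:\mathcal Y\to\mathbb R$ be continuous and convex. The Fenchel–Young loss [4] is

$$
\ell_\Omega(\theta;y)=\max_{q\in\mathcal Y}\{\langle\theta,q-y\rangle-\Omega(q)+\Omega(y)\}.
$$

Given labels $y_i\in\mathcal Y$ and linear maps $X_i:\mathbb R^d\to\mathbb R^K$, let $L$ be $\frac1n\sum_i\ell_\Omega(X_iw;y_i)$ minus its infimum. Multiclass classification is the case in which $\mathcal Y$ is the simplex and $X_iW=Wx_i$.

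**Proposition 7.** *We have $D=\frac1n\sum_iX_i^\top(\mathcal Y-y_i)$. In particular, $D$ is closed and does not depend on $\Omega$. If $\Omega$ is strictly convex, then $\nabla L$ is uniformly continuous.*

*If every $X_i$ is surjective, then $V=\{0\}$ exactly when each $y_i$ is an extreme point of $\mathcal Y$ and $(y_i)$ is the only solution in $\mathcal Y^n$ of*

$$
\sum_iX_i^\top q_i=\sum_iX_i^\top y_i. \tag{5}
$$

Thus the entropy affects the rate, as shown in [2], but it has no effect on whether Theorem 6(a) holds. With surjective $X_i$, a single soft label destroys that condition. Table 1 summarizes the examples below.

**Table 1.** Guarantees that hold for every stepsize.

| Setting | Subspace $V$ | Guarantee |
|---|---|---|
| Separable distribution, possibly with zero margin | $\{0\}$ | Average loss tends to zero |
| Realizable rank-one matrix labels | $\{0\}$ | Average loss tends to zero |
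| Sparse loss, arbitrary data | Arbitrary | $P^\perp w_t$ converges |
| Cross-entropy, arbitrary data | Arbitrary | $w_t=\hat w\ln t+O(\ln\ln t)$ |

**Zero margin.** Consider a population risk $L(w)=\mathbb E\,\ell(y\langle w,x\rangle)$, where $\|x\|\le1$, $y\in\{\pm1\}$, and $\ell$ is convex, Lipschitz, and decreases to zero. Suppose $y\langle w_*,x\rangle>0$ almost surely. By dominated convergence,

$$
\max_{B(sw_*,R)}L\le\mathbb E\,\ell(sy\langle w_*,x\rangle-R)\to0\qquad(s\to\infty).
$$

Hence Theorem 6(b) holds without a positive margin.

**Curved label sets.** Let $\mathcal Y$ be the set of positive semidefinite matrices of trace one, and let the $X_i$ map onto the symmetric matrices. Suppose that $X_iw_*$ has a simple top eigenvalue with eigenprojector $y_i$. Then $y_i$ uniquely maximizes $\langle X_iw_*,\cdot\rangle$ over $\mathcal Y$. Pairing (5) with $w_*$ shows that $V=\{0\}$.

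For matrices of size at least two, the directions along which $L$ stays bounded lie in a proper subspace, because they must preserve these eigenvectors. There is therefore no margin for a perceptron argument to use.

**Finite output spaces.** Suppose $\mathcal Y$ is a polytope with vertices $e_k$, and put $a_{ik}=X_i^\top(e_k-y_i)$. These vectors generate $\mathcal C$. Define

$$
J=\{(i,k):a_{ik}\notin V\},\qquad
\hat w=\arg\min\{\|z\|:z\in V^\perp,\ \langle a_j,z\rangle\le-1\ \ \forall j\in J\}. \tag{6}
$$

This problem is always feasible (Lemma 13). It is the hard-margin problem for the comparisons that can be separated. The condition $V=\{0\}$ says that all nonzero $a_{ik}$ can be separated at once.

For binary logistic regression with $\|x_i\|\le1$, the core consists of the terms with $x_i\in V$. If there are $n_0$ of them, Corollary 5 permits every $\eta<8n/n_0$.

**Sparse losses.** The next result covers sparsemax and all Tsallis losses with parameter greater than one.

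**Corollary 8.** *Let $\mathcal Y$ be a polytope and let $\Omega$ be Lipschitz on it. Then $L$ has separation margin, and every trajectory with any stepsize satisfies $\sum_t\delta_t<\infty$. In particular, $P^\perp w_t$ converges and $L(w_t)-\bar L(w_t)\to0$. Moreover, $L(w_t)\to0$ for all stepsizes and trajectories if and only if $V=\{0\}$.*

**Shannon entropy.** For the Shannon negentropy on the simplex, $L(w)$ equals $\frac1n\sum_i\ln\sum_ke^{\langle a_{ik},w\rangle}$ up to a constant. This includes multiclass logistic regression, conditional random fields, and linear next-token models.

**Theorem 9.** *Consider the cross-entropy loss on an arbitrary dataset, with hard or soft labels.*

1. *For every $\eta>0$ and every $w_0$, the sequence $Pw_t$ is bounded and*
$$
w_t=\hat w\ln t+O(\ln\ln t).
$$
2. *If $V=\{0\}$, then $L(w_t)\to0$ for every $\eta$ and $w_0$. Otherwise, for every sufficiently large $\eta$, some initialization satisfies*
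$$
\limsup_{t\to\infty}L(w_t)\ge c^2\eta/5-A,
$$
*where $c$ and $A$ are the constants in (2).*

## 5 Discussion and open problems

**Comparison with Bao et al. [2].** Their work shows that self-bounding is unnecessary and that separation margin can improve rates. Theorem 6 identifies what is necessary, namely arbitrarily wide sublevel sets. Separation margin has a different role here: it makes the reduction to the core exact. We do not improve their rate exponents on separable data.

**Implicit bias without convergence.** Both parts of Theorem 9 can apply to the same trajectory. When $V\ne\{0\}$ and $\hat w\ne0$, the loss can return to order $\eta$ infinitely often while $w_t/\|w_t\|$ converges to the direction selected by small stepsizes.

**Averaging is needed in general.** Condition (a) does not imply last-iterate convergence. Take

$$
L(x_1,x_2,x_3)=\max\{x_1,\ x_2-x_1,\ \ln(1+e^{-x_1-x_2-x_3})\}.
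$$

Moving along $(-1,-2,4)$ verifies (b). Start with $x_2-x_1=\eta/2$, and always use the gradient of an active piece. The three pieces change $x_2-x_1$ by $\eta$, $-2\eta$, and $0$, so this difference stays in $\eta/2+\eta\mathbb Z$.

Suppose $L(w_t)<\eta/2$ for all large $t$. Then eventually $x_2-x_1<0$, so the second piece is no longer used and the first is used only finitely often. Using only the third piece sends $x_1$ to infinity, a contradiction.

**An open converse.** For a general fixed objective, our converse uses an arbitrarily small perturbation or weight decay. Conditions (e) and (f), and Theorem 9, avoid this under their respective hypotheses. We have not proved that (e) implies (a) for every objective satisfying Assumption 1. The difficulty is that an unstable cycle of the core need not be followed forever by a trajectory of $L$.

## A Technical lemmas

We repeatedly use the standard inequality, valid for every $p\in\mathbb R^d$,

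$$
\|w_{t+1}-p\|^2\le\|w_t-p\|^2-2\eta\bigl(L(w_t)-L(p)\bigr)+\eta^2G^2. \tag{7}
$$

**Lemma 10.** *For every $R>0$, we have $\inf_{u\in V^\perp}\omega_R(u)=0$.*

*Proof.* We use the following case of Fenchel duality [15, Theorem 16.4]. If $F_1,\dots,F_m$ are finite convex functions whose sum is bounded below on a subspace $W$, there are $p_i$ with $\sum_ip_i\in W^\perp$ and $\inf_W\sum_iF_i=-\sum_iF_i^*(p_i)$.

Let $\xi_1,\dots,\xi_m$ be an $\varepsilon$-net of $B(0,R)$. Apply this statement with $F_i=L(\cdot+\xi_i)$ and $W=V^\perp$. It gives $p_i\in D$ with $\sum_ip_i\in V$ and

$$
\inf_{u\in V^\perp}\sum_iL(u+\xi_i)=\sum_i\bigl(\langle p_i,\xi_i\rangle-L^*(p_i)\bigr).
$$

By (1), every $p_i$ lies in $V$. Hence $\langle p_i,\xi_i\rangle-L^*(p_i)\le L(\xi_i+z)$ for every $z\in V^\perp$, and the right side is at most $\sum_i\bar L(\xi_i)$.

Each difference $L(u+\xi_i)-\bar L(\xi_i)$ is nonnegative, so some $u$ makes all of them at most $\varepsilon$. Since $L-\bar L$ is $2G$-Lipschitz, $\omega_R(u)\le(1+2G)\varepsilon$. ∎

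**Lemma 11 (Exponential tail).** *For every trajectory, every $T\ge1$, and every $s\ge L(w_0)$,*

$$
\Phi(s):=\frac1T\sum_{t<T}(L(w_t)-s)_+\le\eta G^2\exp\Bigl(-\frac{s-L(w_0)}{\eta G^2}\Bigr).
$$

*Proof.* Split $\{t<T:L(w_t)>s\}$ into maximal runs $\{k+1,\dots,k+m\}$. For each run, $L(w_k)\le s$. Summing (7) over $t=k,\dots,k+m$ with $p=w_k$ gives

$$
\sum_{t=k+1}^{k+m}(L(w_t)-s)\le\frac{(m+1)\eta G^2}{2}\le m\eta G^2.
$$

Adding over the runs yields

$$
\Phi(s)\le\eta G^2\,\frac{\#\{t<T:L(w_t)>s\}}{T}=-\eta G^2\,\Phi'(s),
$$

where $\Phi'$ is the right derivative of the piecewise linear function $\Phi$. In particular, $\Phi(L(w_0))\le\eta G^2$. Integrating the differential inequality proves the claim. ∎

**Lemma 12 (Two-cycles).** *Suppose $\pm g\in D$, and set*

$$
M_\eta=\frac\eta4\|g\|^2-\frac{L^*(g)+L^*(-g)}2.
$$

*Then GD on $\bar L$ has a two-periodic trajectory in $V$ with mean loss at least $M_\eta$. Its subgradients are nonzero if $M_\eta>0$. Moreover, $\liminf_{\lambda\downarrow0}\mathcal E_{\eta,\lambda}(L)\ge M_\eta$.*

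*Proof.* Let $F$ be either $\bar L$ on $V$, or $L+\frac\lambda2\|\cdot\|^2$ on $\mathbb R^d$ with $0<\lambda\le1/\eta$. In both cases $F$ is coercive. Define the finite convex function

$$
H(\xi)=\min_x\frac{F(x+\xi)+F(x-\xi)}2.
$$

Taking $x=0$ gives

$$
H(\xi)-\frac{\|\xi\|^2}{\eta}\le L(0)+G\|\xi\|-\frac{\|\xi\|^2}{2\eta}.
$$

Thus the left side has a maximizer $\xi_*$. Since $H(0)\ge0$, this maximizer is bounded uniformly in $\lambda$.

Choose $p\in\partial H(\xi_*)$. Then $\xi_*$ also maximizes $\langle p,\xi\rangle-\|\xi\|^2/\eta$, so $p=2\xi_*/\eta$. Let $x_*$ attain $H(\xi_*)$. The pair $(0,p)$ is a subgradient of $\frac12[F(x+\xi)+F(x-\xi)]$ at $(x_*,\xi_*)$. The sum rule gives $\pm p\in\partial F(x_*\pm\xi_*)$. Therefore GD on $F$ can alternate between $x_*+\xi_*$ and $x_*-\xi_*$.

Since $g\in V$, both choices of $F$ dominate $\langle\pm g,\cdot\rangle-L^*(\pm g)$. Hence

$$
H(\xi)\ge\langle g,\xi\rangle-\tfrac12[L^*(g)+L^*(-g)].
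$$

Comparing $\xi_*$ with $\eta g/2$ gives $H(\xi_*)\ge M_\eta$. For $F=\bar L$, this is the mean loss on the cycle. In that case $H(0)=0$, so $M_\eta>0$ forces $p\ne0$.

In the second case, $H$ decreases as $\lambda\downarrow0$ to the continuous function $H_0(\xi)=\inf_x\frac12[L(x+\xi)+L(x-\xi)]$. By Dini's theorem, the convergence is uniform on bounded sets. The mean of $L$ on the cycle is at least $H_0(\xi_*)\ge M_\eta-o(1)$. ∎

## B Proof of Theorem 4

**Part 1.** Write $v_t=Pw_t$, $z_t=P^\perp w_t$, and $h_t=P^\perp g_t$. Fix $u\in V^\perp$. Let $\xi_t$ attain the maximum defining $\delta_t$, and put

$$
p_t=u+v_t+\xi_t+\frac\eta2h_t.
$$

Convexity gives

$$
L(p_t)\ge L(w_t)+\langle g_t,\xi_t\rangle+\langle h_t,u-z_t\rangle+\frac\eta2\|h_t\|^2.
$$

We have $\bar L(p_t)=\bar L(w_t+\xi_t)$ and $z_{t+1}=z_t-\eta h_t$. Consequently,

$$
\delta_t\le L(p_t)-\bar L(p_t)+\frac{\|z_t-u\|^2-\|z_{t+1}-u\|^2}{2\eta}.
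$$

Put $r=1+\eta G/2$, so that $\|p_t-u\|\le\|v_t\|+r$. Since $L-\bar L$ is $2G$-Lipschitz, summing gives, for every $R\ge0$,

$$
\frac1T\sum_{t<T}\delta_t\le\frac{\|z_0-u\|^2}{2\eta T}+\omega_{R+r}(u)+\frac{2G}T\sum_{t<T}(\|v_t\|-R)_+. \tag{8}
$$

By (2), $\|v_t\|\le(L(w_t)+A)/c$. If $cR\ge A+L(w_0)$, Lemma 11 therefore gives

$$
\frac1T\sum_{t<T}(\|v_t\|-R)_+\le\frac{\eta G^2}{c}\exp\Bigl(-\frac{cR-A-L(w_0)}{\eta G^2}\Bigr). \tag{9}
$$

Choose $R$ large, then choose $u$ by Lemma 10, and finally let $T\to\infty$.

**Part 2: the inequality.** Fix a trajectory and a subsequence of horizons along which its average loss tends to its limsup $m$. By Part 1 and (4), the averages of $\bar L(v_t)$ also tend to $m$.

Let $\nu_T$ be the empirical distribution on $V^{\mathbb N}$ of the shifted sequences $(v_t,v_{t+1},\dots)$, $t<T$. By (9) and $\|v_{t+1}-v_t\|\le\eta G$, these measures are tight. Pass to a weak limit $\nu$. It is shift invariant, because shifting changes $\nu_T$ by at most $2/T$ in total variation.

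Write $(x_0,x_1,\dots)$ for a sequence drawn from $\nu$. Inequality (9) gives uniform integrability, so $\int\bar L(x_0)\,d\nu=m$.

The function

$$
\Theta(x,x')=\max_{\xi\in V,\ \|\xi\|\le1}\Bigl\{\bar L(x)+\Bigl\langle\frac{x-x'}\eta,\xi\Bigr\rangle-\bar L(x+\xi)\Bigr\}
$$

is continuous and nonnegative, and $\Theta(v_t,v_{t+1})\le\delta_t$. Part 1 and shift invariance imply that, $\nu$-almost surely, $\Theta(x_s,x_{s+1})=0$ for all $s$. A local subgradient inequality for a convex function holds globally. Hence $\nu$-almost every sequence is a GD trajectory of $\bar L$.

By Birkhoff's ergodic theorem, the time averages of $\bar L(x_s)$ converge almost surely to a random variable with mean $m$. Some trajectory of $\bar L$ therefore has limiting average at least $m$. Thus $m\le\mathcal E_\eta(\bar L)$.

**Part 2: equality.** Subgradients of $\bar L$ lie in $V$, so it suffices to consider trajectories $(x_t)$ of $\bar L$ in $V$. Apply (7) to $\bar L$ with $p=0$. By (2), $\|x_t\|$ decreases whenever it is sufficiently large. Steps have length at most $\eta G$, so $\sup_t\|x_t\|<R$ for some $R$.

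If $L$ has separation margin, choose $u$ with $\omega_R(u)=0$. Then $(u+x_t)$ is a trajectory of $L$ with the same losses. ∎

## C Proof of Theorem 6

If (a) fails, there is $g\ne0$ with $\pm g\in D$. The quantity $M_\eta$ in Lemma 12 is then positive for all large $\eta$.

**(a) ⇔ (b).** Under (a), $\bar L\equiv0$, and Lemma 10 gives (b). If (a) fails, then $L(w)\ge|\langle g,w\rangle|-\max\{L^*(g),L^*(-g)\}$. Every sublevel set lies in a slab, so (b) fails.

**(a) ⇔ (c).** A convex function at bounded uniform distance from $L$ has the same conjugate domain. It is therefore $G$-Lipschitz, and it is bounded below. Under (a), its core is constant, so Theorem 4 gives (c). If (a) fails, then for every $\kappa>0$ the function (3) satisfies

$$
\mathcal E_\eta(L_\kappa)=\mathcal E_\eta(\bar L)\ge M_\eta.
$$

**(a) ⇔ (d).** Lemma 12 shows that (d) implies (a). Conversely, let $0<\lambda\le1/\eta$ and $F=L+\frac\lambda2\|\cdot\|^2$. The update gives

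$$
\|w_{t+1}\|\le(1-\eta\lambda)\|w_t\|+\eta G.
$$

Hence $p_t=g_t+\lambda w_t$ eventually has norm at most $3G$. For every $u$, convexity gives

$$
L(w_t)\le F(w_t)\le F\Bigl(u+\frac\eta2p_t\Bigr)+\frac{\|w_t-u\|^2-\|w_{t+1}-u\|^2}{2\eta}.
$$

By (b), choose $u$ with $L\le\varepsilon$ on $B(u,2\eta G)$. Averaging yields

$$
\mathcal E_{\eta,\lambda}(L)\le\varepsilon+\frac\lambda2(\|u\|+2\eta G)^2.
$$

Let $\lambda\downarrow0$ and then $\varepsilon\downarrow0$.

**(a) ⇔ (e).** This follows from the equality in Theorem 4 and Lemma 12.

**(a) ⇒ (f).** Summing (7) with $p=w_0$ gives

$$
\Bigl\|\frac1T\sum_{t<T}g_t\Bigr\|^2=\frac{\|w_T-w_0\|^2}{\eta^2T^2}\le\frac{2\Delta/\eta+G^2}{T}.
$$

If $D_\varepsilon=\{g\in D:\|g\|\ge\varepsilon\}$ is empty, there is nothing to prove. Otherwise its convex hull is compact and, by (a), excludes zero. Let $\rho>0$ be the distance from zero to this hull. When $T>(2\Delta/\eta+G^2)/\rho^2$, the vectors $g_0,\dots,g_{T-1}$ cannot all lie in $D_\varepsilon$.

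**(f) ⇒ (a).** By Lemma 10, choose $u_j$ such that $L(u_j+\cdot)\to\bar L$ locally uniformly. The gradients of these functions are bounded and equicontinuous. By the Arzelà–Ascoli theorem, $\bar L$ is continuously differentiable and the gradients converge locally uniformly to $\nabla\bar L$.

If (a) fails, choose $\eta$ with $M_\eta>0$. Let $x$ lie on the core cycle of Lemma 12, whose gradients are $\pm p\ne0$. For every fixed $T$, induction shows that the first $T$ gradients of GD on $L$ from $u_j+x$ converge to those of the cycle as $j\to\infty$. Also, $L(u_j+x)\to\bar L(x)$. Thus (f) fails with $\varepsilon=\|p\|/2$ and $\Delta=\bar L(x)+1$. ∎

## D Proofs for Fenchel–Young losses

Since $\Omega$ is bounded on $\mathcal Y$, there is $B_0<\infty$ such that

$$
|L-h|\le B_0,\qquad h(w)=\frac1n\sum_i\max_{q\in\mathcal Y}\langle X_i^\top(q-y_i),w\rangle. \tag{10}
$$

*Proof of Proposition 7.* The function $h$ is the support function of the compact convex set in the statement. By (10), this set equals $D$.

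Suppose $\Omega$ is strictly convex, and let $q,q'$ attain the maxima defining the loss at $\theta,\theta'$. Comparing each with their midpoint gives

$$
\Omega(q)+\Omega(q')-2\Omega\Bigl(\frac{q+q'}2\Bigr)\le\frac12\langle\theta-\theta',q-q'\rangle.
$$

By compactness, the left side is bounded away from zero whenever $\|q-q'\|$ is. Hence the maximizer is uniformly continuous in $\theta$, and $\nabla L$ is uniformly continuous.

Now suppose the $X_i$ are surjective, so the $X_i^\top$ are injective. If $y_i$ is not extreme, then $y_i\pm e\in\mathcal Y$ for some $e\ne0$, and $X_i^\top e$ is a nonzero element of $V$. If (5) has another solution, (1) puts every $X_i^\top(q_i-y_i)$ in $V$, and one of them is nonzero.

Conversely, assume both conditions, and represent $g,-g\in D$ by tuples $(q_i)$ and $(q_i')$. Their midpoint solves (5), so it equals $(y_i)$. Extremality gives $q_i=q_i'=y_i$, and hence $g=0$. ∎

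For the rest of the paper, $\mathcal Y$ is a polytope. Set

$$
\mathcal K=\{w:\langle a_{ik},w\rangle\le0\ \ \forall i,k\}\subseteq V^\perp,\qquad b_j=-P^\perp a_j\quad(j\in J).
$$

We use Hoffman's bound [9]: for finitely many vectors $p_j$, there is $c_0>0$ such that, for all $w$,

$$
\max_j\langle p_j,w\rangle_+\ge c_0\operatorname{dist}\bigl(w,\{x:\langle p_j,x\rangle\le0\ \forall j\}\bigr).
$$

**Lemma 13.**

1. *If $J\ne\emptyset$, the minimum-norm point $b$ of $\operatorname{conv}\{b_j:j\in J\}$ has norm $\gamma>0$. Moreover, $\langle b_j,b\rangle\ge\gamma^2$ and $\hat w=b/\gamma^2$.*
2. *Along any trajectory, $\operatorname{dist}(w_t,\mathcal K)$ is bounded in terms of the objective, $\eta$, and an upper bound on $\operatorname{dist}(w_0,\mathcal K)$. The same bound applies to $\|Pw_t\|$.*

*Proof.* If $b=0$, a convex combination of the $a_j$, $j\in J$, lies in $V$, contradicting (1). The inequalities $\langle b_j,b\rangle\ge\gamma^2$ are the optimality conditions for $b$. Thus $b/\gamma^2$ is feasible in (6). Every feasible $z$ satisfies $\langle b,z\rangle\ge1$, which proves optimality.

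Every maximum in (10) is nonnegative. Hoffman's bound therefore gives $h\ge c_1\operatorname{dist}(\cdot,\mathcal K)$ for some $c_1>0$, and $h=0$ on $\mathcal K$. Put $\rho_t=\operatorname{dist}(w_t,\mathcal K)$. Applying (7) to the projection of $w_t$ onto $\mathcal K$ gives

$$
\rho_{t+1}^2\le\rho_t^2-2\eta(c_1\rho_t-2B_0)+\eta^2G^2.
$$

So $\rho_t$ decreases above a fixed threshold, and it increases by at most $\eta G$ in any step. Finally, $\|Pw_t\|\le\rho_t$ because $\mathcal K\subseteq V^\perp$. ∎

*Proof of Corollary 8.* Let $\mathcal Y_i=\operatorname{conv}\{e_k:a_{ik}\in V\}$. Writing $y_i$ as a convex combination of vertices and applying (1) shows that $y_i\in\mathcal Y_i$.

Define $L^\circ$ by restricting the maximum in the $i$-th loss to $\mathcal Y_i$, keeping the same additive constant as in $L$. Then $L^\circ\le L$, and $L^\circ$ depends only on $Pw$. Hence $L^\circ\le\bar L$.

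Fix $R$ and consider $w=s\hat w+\xi$ with $\|\xi\|\le R$. Write $q\in\mathcal Y$ as a convex combination of vertices, with total weight $\tau$ on those for which $a_{ik}\notin V$. Move that weight to $y_i$. The term $s\langle X_i\hat w,q-y_i\rangle$ increases by at least $s\tau$. The other terms in the maximand change by at most $C_R\tau$, because $\Omega$ is Lipschitz.

For $s\ge C_R$, it follows that $L(w)=L^\circ(w)\le\bar L(w)$. This proves separation margin.

By Lemma 13, we may take $R\ge\sup_t\|Pw_t\|$ in (8), and then choose $u$ with $\omega_{R+r}(u)=0$. This gives $\sum_t\delta_t<\infty$. The remaining claims follow from (4) and Theorem 6(e). ∎

## E Proof of Theorem 9

Write $v_t=Pw_t$ and $z_t=P^\perp w_t$. Lemma 13 shows that $v_t$ is bounded. If $J=\emptyset$, then $z_t$ is constant and $\hat w=0$, so Part 1 holds. In Steps 1–3, assume $J\ne\emptyset$.

The letter $C$ denotes constants independent of time, and $\asymp$ denotes equality up to such positive factors. We use the following fact about a fixed finite family of weights. If $q_j\asymp\theta e^{-\alpha_j}$, $\sigma=\sum_jq_j$, and $\alpha_{\min}=\min_j\alpha_j$, then

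$$
q_j\le C\sigma e^{-(\alpha_j-\alpha_{\min})},\qquad \sum_jq_j\alpha_j\le\sigma(\alpha_{\min}+C). \tag{11}
$$

The first inequality compares $q_j$ with a weight attaining $\alpha_{\min}$. The second follows from $xe^{-x}\le1$.

**Step 1: a square-root bound.** By Lemma 13, every $\langle a_{ik},w_t\rangle$ is bounded above. Also, $\max_k\langle a_{ik},w_t\rangle\ge0$. All softmax denominators therefore lie in $[1,C]$. Since $v_t$ is bounded,

$$
z_{t+1}=z_t+\sum_{j\in J}q_{t,j}b_j,\qquad q_{t,j}\asymp e^{-\langle b_j,z_t\rangle},\qquad \sigma_t:=\sum_{j\in J}q_{t,j}\le\eta.
$$

Choose $s_0\ge0$, and define

$$
s_{t+1}=s_t+\sigma_t,\qquad \zeta_t=z_t-s_tb,\qquad d_j=b_j-b.
$$

Then $\zeta_{t+1}=\zeta_t+\sum_jq_{t,j}d_j$. We have $\langle d_j,b\rangle\ge0$ and $0\in\operatorname{conv}\{d_j\}$. Apply (11) with $\alpha_j=\langle d_j,z_t\rangle$, for which $\alpha_{\min}\le0$. This gives

$$
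q_{t,j}\le C\sigma_te^{-\langle d_j,z_t\rangle},\qquad
\sum_jq_{t,j}\langle d_j,\zeta_t\rangle\le\sum_jq_{t,j}\langle d_j,z_t\rangle\le C\sigma_t. \tag{12}
$$

Expanding $\|\zeta_{t+1}\|^2$, using $\sigma_t\le\eta$, and summing yields

$$
\|\zeta_t\|^2\le\|\zeta_0\|^2+C(s_t-s_0). \tag{13}
$$

So far, the constants depend only on the data, $\eta$, and an upper bound on $\operatorname{dist}(w_0,\mathcal K)$.

**Step 2: a logarithmic bound.** Take $s_0=0$, and now allow constants to depend on $w_0$. Let $J_0=\{j\in J:\langle d_j,b\rangle=0\}$. Any convex combination of the $d_j$ that equals zero uses only indices in $J_0$. Hence $0\in\operatorname{conv}\{d_j:j\in J_0\}$.

For $j\in J\setminus J_0$, (13) gives $\langle d_j,z_t\rangle\ge\kappa s_t-C$ for some $\kappa>0$. By (12),

$$
\sum_tq_{t,j}\le C\sum_t\sigma_te^{-\kappa s_t}<\infty.
$$

Thus the sequence

$$
x_t=\zeta_0+\sum_{\tau<t}\sum_{j\in J_0}q_{\tau,j}d_j
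$$

stays within bounded distance of $\zeta_t$. In particular,

$$
q_{t,j}\asymp e^{-\langle b,z_t\rangle}e^{-\langle d_j,x_t\rangle}\qquad(j\in J_0).
$$

Let $\mathcal K'=\{x:\langle d_j,x\rangle\ge0\ \forall j\in J_0\}$, let $\rho_t=\operatorname{dist}(x_t,\mathcal K')$, and put $\sigma_t'=\sum_{j\in J_0}q_{t,j}$. Compare $x_{t+1}$ with the projection of $x_t$ onto $\mathcal K'$. Inequality (11) and Hoffman's bound give, for some $c_2>0$,

$$
\rho_{t+1}^2\le\rho_t^2+2\sum_{j\in J_0}q_{t,j}\langle d_j,x_t\rangle+C\sigma_t'\le\rho_t^2+\sigma_t'(C-c_2\rho_t).
$$

Since the steps are bounded, $\rho_t$ is bounded.

Let $V'$ be the largest subspace contained in the cone generated by $\{d_j:j\in J_0\}$. It is orthogonal to $\mathcal K'$, so the $V'$-component of $x_t$ is bounded. Let $x_t'$ and $d_j'$ denote projections onto $(V')^\perp$, and put $J_1=\{j\in J_0:d_j'\ne0\}$. If $J_1$ is empty, $x_t'$ is constant.

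Otherwise we apply the perceptron argument [14]. As in Lemma 13(1), some unit vector has positive inner product with every $d_j'$, $j\in J_1$. Therefore

$$
Q_T:=\sum_{t<T}\sum_{j\in J_1}q_{t,j}\le C(1+\|x_T'\|).
$$

By (12) and the bounds just obtained, $q_{t,j}\le C\sigma_te^{-\langle d_j',x_t'\rangle}$ for $j\in J_1$. Put $\Lambda=\ln(3+s_T)\ge1$. Distinguishing whether $\langle d_j',x_t'\rangle$ exceeds $\Lambda$ gives

$$
q_{t,j}\langle d_j',x_t'\rangle\le\Lambda q_{t,j}+C\sigma_t\Lambda e^{-\Lambda}.
$$

Expand $\|x_{t+1}'\|^2$ and sum over $t<T$. Since $s_Te^{-\Lambda}\le1$,

$$
\|x_T'\|^2\le C\Lambda(1+Q_T)\le C\Lambda(1+\|x_T'\|).
$$

In either case, we conclude that

$$
\|\zeta_T\|\le C\ln(3+s_T). \tag{14}
$$

**Step 3: conversion to the iteration count.** Since $J_0\ne\emptyset$, (14) implies

$$
\min_j\langle b_j,z_t\rangle=\gamma^2s_t+O(\ln(3+s_t)).
$$

Hence

$$
(3+s_t)^{-C}e^{-\gamma^2s_t}\le\sigma_t\le(3+s_t)^Ce^{-\gamma^2s_t}.
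$$

Summing the lower bound gives $T\le s_T(3+s_T)^Ce^{\gamma^2s_T}$. The upper bound and $\sigma_t\le\eta$ give

$$
e^{\gamma^2s_T}-1=\sum_{t<T}e^{\gamma^2s_t}\bigl(e^{\gamma^2\sigma_t}-1\bigr)\le CT(3+s_T)^C.
$$

Together they imply $\gamma^2s_T=\ln T+O(\ln\ln T)$. Since $w_T=v_T+s_Tb+\zeta_T$ and $\hat w=b/\gamma^2$, Part 1 follows.

If $V=\{0\}$, the expansion gives $\langle a_{ik},w_t\rangle\to-\infty$ for every nonzero $a_{ik}$. Thus $L(w_t)\to0$.

**Step 4: failure when $V\ne\{0\}$.** We use Sierpiński's theorem [18]: if a compact interval is a countable union of pairwise disjoint closed sets, then only one of them is nonempty.

Put $r=c\eta/5$, and take $\eta$ so large that $cr\ge2(A+B_0)$. Fix $v\in V$ with $\|v\|=r$. Let $w^\circ=s_0b+v$, with $b=0$ if $J=\emptyset$. Let $I$ be the segment from $w^\circ$ to its image under one GD step.

We claim that, for sufficiently large $s_0$, every trajectory starting in $I$ has $z_t\in\mathcal K$ for all $t$. If $J=\emptyset$, this holds because $\mathcal K=V^\perp$. Otherwise every point of $I$ is within $r+\eta G$ of $s_0b\in\mathcal K$. Thus (13) holds on $I$ with constants independent of $s_0$, and

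$$
\langle b_j,z_t\rangle\ge\gamma^2s_t-C\bigl(1+\sqrt{s_t-s_0}\bigr)\ge\gamma^2s_0-C'.
$$

Choosing $s_0$ large proves the claim. In particular, $L(z_t)\le B_0$.

If $\|v_t\|=r$ along such a trajectory, convexity and (2) give

$$
\langle g_t,v_t\rangle\ge L(w_t)-L(z_t)\ge cr-A-B_0\ge cr/2.
$$

Hence $\|Pg_t\|\ge c/2$, and

$$
\|v_t\|=r\quad\Longrightarrow\quad\|v_{t+1}\|\ge c\eta/2-r>r. \tag{15}
$$

Suppose every trajectory from $I$ has $\|v_t\|\ge r$ only finitely often. Let $\tau(w_0)$ be the last such time, or $-1$ if there is none. By (15), for $k\ge0$,

$$
\{\tau=k\}=\{w_0\in I:\|v_k\|\ge r,\ \ \|v_t\|\le r\ \ \forall t>k\}.
$$

Likewise, $\{\tau=-1\}=\{w_0\in I:\|v_t\|\le r\ \forall t\}$. The GD map is continuous, so these sets are closed. They are pairwise disjoint and cover $I$.

However, $\tau(w^\circ)\ge0$, and $\tau$ is smaller by one at the other endpoint of $I$. This contradicts Sierpiński's theorem. Some trajectory therefore has $\|v_t\|\ge r$ infinitely often. By (2), it satisfies

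$$
\limsup_{t\to\infty}L(w_t)\ge cr-A=c^2\eta/5-A.\qquad∎
$$
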